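# Nested barycentric coordinates of linear degree and an order-free hierarchy for concavo-convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani's finite hierarchy for concavo-convex programs rests on rational barycentric coordinates that are *nested*: the coordinates obtained from some constraints are fixed non-negative combinations of those obtained after further constraints are processed. They are computed by double description, one constraint order at a time, and the known bound on their degree is exponential. We ask whether nestedness requires these costs, and show that it does not. For every set of $k$ constraints we construct coordinates, each equal to the product of the $k$ constraints divided by a product of $k$ valid affine functions. They involve no ordering, are nested along every inclusion of constraint sets, and multiply with non-negative coefficients. The degree $k$ is optimal to within one, whereas double-description coordinates have exponential degree already for polygons. We obtain a finite hierarchy indexed by sets of constraints, in which one family of functions of degree at most $k$ implies both the disjunctive bounds and the reformulation-linearization inequalities of level $k$. It also follows that every polytope has rational barycentric coordinates whose denominator is a product of affine functions.

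## 1 Introduction

We study relaxations of the concavo-convex program

$$(\mathrm D)\qquad \mathrm{opt}_{\mathrm D}=\min\{f(x,y)\mid x\in P,\ y\in C\}.$$

Here $P=\{x\in\mathbb R^n\mid \ell_1(x)\ge0,\dots,\ell_m(x)\ge0\}$ is a polytope and $C\subseteq\mathbb R^{n_y}$ is non-empty, compact and convex. The continuous function $f:\mathbb R^n\times\mathbb R^{n_y}\to\mathbb R$ is concave in $x$ and convex in $y$. Concave minimization is a special case. So is the disjoint bilinear program (DBP), in which $f=x^\top Qy$ and $C$ is a polytope $P^y$.

Disjunctive programming (DP) [1] convexifies $(\mathrm D)$ through the vertices of $P$. The reformulation-linearization technique (RLT) [13] linearizes products of constraints instead. Tawarmalani [14] connects the two by running the double-description (DD) method [11] symbolically. After $k$ constraints, his algorithm holds a matrix $R^k$ of rays and a vector $\mu^k$ of rational barycentric coordinates. Once the lineality space has been removed, consecutive iterates satisfy

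$$\mu^{k-1}=D^k\mu^k,\qquad R^k=R^{k-1}D^k,\qquad D^k\ge0, \tag{1}$$

with a constant matrix $D^k$ [14, Theorem 3]. This *affine relation* ties the levels of his hierarchy together. We call coordinates that satisfy it *nested*.

Two obstacles are identified in the conclusions of [14]. After $i$ nonlinear steps, the degree of a coordinate is only known to be at most $(3^i+1)/2$ [14, Proposition 8]. Moreover, the coordinates are attached to sequences of constraints, and there are $m!/(m-k)!$ sequences at level $k$.

Without nestedness, degrees are well understood. The coordinates of Wachspress [15] and Warren [16] have numerators of degree $m-n$ on a polytope with $m$ facets, and this is the minimum over a common denominator [17]. Baumbach and Winter [2] recently completed the proof that these minimizers are unique. They also showed that polynomial coordinates exist only on affine images of products of simplices. The same class appears in Handelman's theorem [9] on when the cone of constraint products has the Riesz interpolation property. These results concern one polytope at a time, and we shall see that coordinates supported on vertices cannot be nested in general. To our knowledge, the cost of (1) has not been studied.

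This leads to our question: *how small can the degree of nested coordinates be, and must they be tied to an order of the constraints?* We answer it as follows.

1. Every set of $k$ constraints has coordinates with numerator and denominator of degree at most $k$. They depend only on that set, and they are nested along all inclusions simultaneously (Theorems 1 and 2).
2. Any nested construction that does not know future constraints needs degree at least $k-1$ (Theorem 3).
3. The DD coordinates of a polygon with $k$ edges can have degree at least the Fibonacci number $F_{k-4}$, after all cancellations (Theorem 4).
4. The new coordinates give a hierarchy that is exact at level $m$ (Theorem 5), and optimality certificates for DBP whose multiplier is a product of affine functions (Corollary 1).

As in [14, Proposition 8], degrees refer to individual coordinates. A common denominator may have much larger degree. Our bound on the *number* of coordinates is doubly exponential in $k$. Theorem 4 shows that the number of DD coordinates can be doubly exponential too.

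**Notation:** After passing to the affine hull, we assume that $P$ has non-empty interior and that no $\ell_j$ is constant. Constraints may be redundant or repeated. We identify an affine function on $\mathbb R^n$ with a linear form in $(x_0;x)\in\mathbb R^{n+1}$, so the constant $1$ is the form $x_0$. Generators of rays in this space of functions are normalized in a fixed way, and we take $1,\ell_1,\dots,\ell_m$ to be normalized. Examples ignore this scaling. We write $\operatorname{cone}$ for the set of non-negative combinations and $\operatorname{ri}$ for relative interior. For $S\subseteq[m]=\{1,\dots,m\}$ we use the following symbols.

| Notation | Meaning |
|---|---|
| $\ell^S$ | the product $\prod_{j\in S}\ell_j$, with $\ell^\emptyset=1$ |
| $P_S$ | the polyhedron defined by $\ell_j\ge0$, $j\in S$ |
| $K_S$ | the cone in $\mathbb R^{n+1}$ defined by $x_0\ge0$ and $\ell_j\ge0$, $j\in S$ |
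| $L_S$ | the lineality space of $K_S$ |
| $E_S$ | the span of $1$ and $\ell_j$, $j\in S$ |
| $\mu^S,\ R^S$ | the coordinates and rays constructed for $S$ |

## 2 A Roadmap

**Functions first, rays afterwards:** DD computes rays and then finds their multipliers. We reverse these steps. Suppose that some positive functions are linearly independent and that their cone contains $1$ and the constraints. The coefficients of these expansions then obey every linear dependency among the constraints, so they define feasible rays. If two such cones of functions are nested, both equations in (1) follow from uniqueness of expansions.

**Positive partial fractions:** We find such functions by dividing by $\ell^S$. Every RLT product then becomes the reciprocal of a product of affine functions. The identity

$$\frac1{ab}=\frac1{a(a+b)}+\frac1{b(a+b)}$$

splits such a reciprocal with positive coefficients and without changing its degree. It corresponds to subdividing $\operatorname{cone}(a,b)$ along $a+b$. Section 3 extends it to general subdivisions, and Section 4 applies the extension recursively over subsets of constraints. Each new constraint adds one factor to the numerator and one to the denominator.

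**Lower bounds:** A coordinate vanishes on every facet that misses its point. Section 5 uses orders of vanishing to bound from below the degree of any nested construction, and that of DD.

**The hierarchy:** Section 6 linearizes the new functions to relax $(\mathrm D)$.

## 3 Preliminaries: Fans and Partial Fractions

A *fan* is a finite family of polyhedral cones, closed under taking faces, in which any two cones meet in a common face. It is *simplicial* if each cone has linearly independent generators. Throughout this section, $\mathcal B$ is a finite set of affine functions that are all positive at some common point.

**Definition 1.** A simplicial fan $\mathcal F$ with union $\operatorname{cone}(\mathcal B)$ *resolves* $\mathcal B$ if $\operatorname{cone}(B)$ is a union of cones of $\mathcal F$ for every $B\subseteq\mathcal B$.

Such a fan is obtained by triangulating the chamber complex of $\mathcal B$ [3, 7]. Proofs not given in the text appear in the Appendix.

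**Lemma 1.** *The set $\mathcal B$ is resolved by a fan each of whose rays is an intersection of cones generated by subsets of $\mathcal B$. If $\mathcal B$ spans a space of dimension $\varrho+1\ge2$, this fan has at most $|\mathcal B|^{\varrho^2}$ rays.*

We fix one such fan $\mathcal F(\mathcal B)$ for each set $\mathcal B$. For a simplicial fan $\mathcal F$ and $k\ge1$, let $M_k(\mathcal F)$ be the set of products $b=g_1^{\gamma_1}\cdots g_d^{\gamma_d}$ in which $g_1,\dots,g_d$ are the generators of a cone of $\mathcal F$, each $\gamma_i\ge1$, and $\sum_i\gamma_i=k$. Factors equal to $1$ are counted.

The next lemma combines known tools. The Laplace-transform view of partial fractions comes from the theory of truncated powers and hyperplane arrangements [4, 6]. Expansions supported on a fan, and their uniqueness, appear in Guo, Paycha and Zhang [8]. The Minkowski additivity used below goes back to McMullen [10]. We give a full proof because we need the signs of the coefficients.

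**Lemma 2.** *Let $\mathcal F$ resolve $\mathcal B$. The functions $1/b$, $b\in M_k(\mathcal F)$, are linearly independent. For any $a_1,\dots,a_k\in\mathcal B$, not necessarily distinct, $1/(a_1\cdots a_k)$ is a non-negative combination of them.*

*Proof.* All these functions are homogeneous of degree $-k$ on $\mathbb R^{n+1}$. A linear identity among them therefore holds on $\mathbb R^{n+1}$ if and only if it holds for $x_0=1$.

For a list $a=(a_1,\dots,a_k)$ of non-zero members of $\operatorname{cone}(\mathcal B)$, let $\nu_a$ be the image of Lebesgue measure on $\mathbb R^k_+$ under $t\mapsto\sum_jt_ja_j$. On the non-empty open set of $\xi\in\mathbb R^{n+1}$ where all members of $\mathcal B$ are positive,

$$\int e^{-c(\xi)}\,d\nu_a(c)=\frac1{a_1(\xi)\cdots a_k(\xi)}.$$

The Laplace transform is injective, so it suffices to prove both claims for the measures.

For $b=\prod_i g_i^{\gamma_i}\in M_k(\mathcal F)$, the measure $\nu_b$ is concentrated on $\operatorname{ri}\operatorname{cone}(g_1,\dots,g_d)$. In the coordinates $c=\sum_i s_ig_i$, its density is

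$$\prod_{i=1}^d \frac{s_i^{\gamma_i-1}}{(\gamma_i-1)!}. \tag{2}$$

Distinct cones of $\mathcal F$ have disjoint relative interiors, and distinct monomials are linearly independent. This proves the first claim.

Now let $a_1,\dots,a_k\in\mathcal B$ span a space $W$ of dimension $d$. By Fubini's theorem, $\nu_a$ has a density on $W$ that is a positive constant times the $(k-d)$-dimensional volume of the polytope

$$\Pi(c)=\Big\{t\in\mathbb R^k_+\ \Big|\ \sum_jt_ja_j=c\Big\}.$$

Up to a null set, $\operatorname{cone}(a_1,\dots,a_k)$ is the disjoint union of the relative interiors of the $d$-dimensional cones of $\mathcal F$ that it contains. Fix one of them, $\sigma=\operatorname{cone}(g_1,\dots,g_d)$, and let $c=\sum_is_ig_i$ with $s>0$. We claim that

$$\Pi(c)=s_1\Pi(g_1)+\dots+s_d\Pi(g_d). \tag{3}$$

The inclusion $\supseteq$ is immediate. Conversely, let $t$ be a vertex of $\Pi(c)$ with support $J$, so that $(a_j)_{j\in J}$ is linearly independent. The set $\operatorname{cone}(a_j: j\in J)$ is a union of cones of $\mathcal F$ and contains $c\in\operatorname{ri}\sigma$. Hence it contains $\sigma$, and each $\Pi(g_i)$ has a point $t^i$ supported in $J$. Linear independence gives $t=\sum_is_it^i$. The right-hand side of (3) is convex, so (3) follows.

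The polytopes $\Pi(g_i)$ are non-empty and lie in translates of one $(k-d)$-dimensional space. By Minkowski's theorem on mixed volumes [12, Section 5.1], the volume of $\sum_i s_i\Pi(g_i)$ is a homogeneous polynomial of degree $k-d$ in $s$ with non-negative coefficients. Comparing with (2), the restriction of $\nu_a$ to $\operatorname{ri}\sigma$ is a non-negative combination of measures $\nu_b$ with $b\in M_k(\mathcal F)$. Summing over $\sigma$ completes the proof. ∎

## 4 Nested coordinates for all sets of constraints

The following recursion enlarges the supply of denominators as constraints are added.

> **Algorithm 1 (coordinates for a set $S$ of $k$ constraints).**
> If $S=\emptyset$, return $\mathcal A_\emptyset=\{1\}$ and $\mu^\emptyset=(1)$. Otherwise:
>
> 1. Set $\mathcal B_S=\{1\}\cup\{\ell_j: j\in S\}\cup\bigcup_{T\subsetneq S}\mathcal A_T$.
> 2. Set $\mathcal F_S=\mathcal F(\mathcal B_S)$, and let $\mathcal A_S$ be the set of generators of its rays.
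> 3. Expand $u_S=\prod_{j\in S}(1+\ell_j)$ as $\sum_{b\in M_k(\mathcal F_S)}w_b\,\ell^S/b$.
> 4. Return $\mathcal A_S$ and the vector $\mu^S$ with entries $\mu^S_b=\ell^S/b$, for those $b$ with $w_b>0$.

By induction, $\mathcal B_S$ and $\mathcal A_S$ consist of non-zero members of $\operatorname{cone}(1,\ell_j: j\in S)$. These are positive on the interior of $P_S$, so Lemma 1 applies in Step 2. For Step 3, note that $u_S=\sum_{A\subseteq S}\ell^A$ and

$$\ell^A=\frac{\ell^S}{\ell^{S\setminus A}\cdot 1^{|A|}}.$$

This denominator has $k$ factors from $\mathcal B_S$. By Lemma 2, the expansion of $u_S$ exists, is unique, and has non-negative coefficients. For a single constraint the algorithm returns $\mu^{\{j\}}=(1,\ell_j)$. The output never depends on an order or on constraints outside $S$.

**Theorem 1.** *Let $S\subseteq[m]$ and $k=|S|$.*

*(a) The entries of $\mu^S$ are linearly independent and positive on the interior of $P_S$. Each has the form*
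$$\frac{\prod_{j\in S}\ell_j}{a_1\cdots a_k},\qquad a_1,\dots,a_k\in\operatorname{cone}(1,\ell_j: j\in S)\setminus\{0\}.$$

*(b) Let $T_1,\dots,T_q$ be pairwise disjoint subsets of $S$. Then every product $\mu^{T_1}_{b_1}\cdots\mu^{T_q}_{b_q}$ belongs to $\operatorname{cone}(\mu^S)$. In particular, $\operatorname{cone}(\mu^S)$ contains $\ell^T$ and all entries of $\mu^T$, for every $T\subseteq S$.*

*Proof.* Part (a) follows from Lemma 2 and the discussion above.

For (b), we may assume $S\ne\emptyset$. Discard any empty $T_i$. For each $j\in S$ that is not covered, add the set $\{j\}$ together with the entry $1$ of $\mu^{\{j\}}$. The product is unchanged, and the $T_i$ now partition $S$. The case $q=1$ is trivial, so suppose that every $T_i$ is a proper subset of $S$. Then

$$\prod_i\mu^{T_i}_{b_i}=\frac{\ell^S}{b_1\cdots b_q}, \tag{4}$$

and the denominator consists of $k$ factors from $\bigcup_i\mathcal A_{T_i}\subseteq\mathcal B_S$. By Lemma 2, (4) is a non-negative combination of the functions $\ell^S/b$, $b\in M_k(\mathcal F_S)$.

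It remains to check that only functions retained in Step 4 occur. Each $u_{T_i}$ is a combination of the entries of $\mu^{T_i}$ with strictly positive coefficients. Hence $u_S=\prod_iu_{T_i}$ is a strictly positive combination of all the products (4) for this partition. Their expansions are non-negative and cannot cancel. So every $b$ that occurs in one of them has $w_b>0$. ∎

We now recover the rays and the affine relation.

**Theorem 2.** *For every $S\subseteq[m]$ there is a unique matrix $R^S$ with columns $r^S_b\in L_S^\perp$ such that*
$$(1;x)=R^S\mu^S(x)+\pi_S(1;x), \tag{5}$$
*where $\pi_S$ is the orthogonal projection onto $L_S$. Its columns lie in $K_S$.*

*For every $T\subseteq S$ there is a unique constant matrix $D^{T,S}$ with $\mu^T=D^{T,S}\mu^S$. It is non-negative, and the columns of $R^S-R^TD^{T,S}$ lie in $L_T$. In particular, (1) holds when $K_T$ is pointed. Finally,*
$$D^{T,S}=D^{T,T'}D^{T',S}\qquad\text{whenever }T\subseteq T'\subseteq S.$$

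*Proof.* By Theorem 1, each $a\in E_S$ has a unique expansion in the entries of $\mu^S$. The coefficient of $\mu^S_b$ is a linear function of $a$. Since $L_S$ is the common kernel of the forms in $E_S$, this coefficient equals $a(r_b^S)$ for a unique $r^S_b\in L_S^\perp$. Thus

$$a=\sum_b a(r^S_b)\,\mu^S_b\qquad\text{for all }a\in E_S. \tag{6}$$

The coefficients are non-negative for $a=1$ and for $a=\ell_j$, $j\in S$, so $r^S_b\in K_S$. Equation (6) says that $(1;x)-R^S\mu^S(x)\in L_S$. For columns in $L_S^\perp$, this is equivalent to (5).

Theorem 1(b) provides $D^{T,S}\ge0$. Linear independence gives its uniqueness and the composition rule. For $a\in E_T$, substitute $\mu^T=D^{T,S}\mu^S$ in (6) for $T$, and compare coefficients with (6) for $S$. We obtain

$$a(r^S_c)=\sum_bD^{T,S}_{bc}\,a(r^T_b). \tag{7}$$

Hence every column of $R^S-R^TD^{T,S}$ is annihilated by $E_T$, and so lies in $L_T$. ∎

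**Remark 1.** Some columns of $R^S$ may be zero. Their entries supply valid inequalities but play no part in (5), and they can be deleted without losing nestedness. Indeed, $a=1+\sum_{j\in T}\ell_j$ is positive on every non-zero column of $R^T$. By (7), $r^T_b\ne0$ and $D^{T,S}_{bc}>0$ then imply $r^S_c\neq0$.

On the hypercube we recover the usual RLT factors.

**Proposition 1.** *Let $S$ index the $2n$ bounds of $[0,1]^n$. The entries of $\mu^S$ with non-zero columns are the products $\prod_{i\in I}x_i\prod_{i\notin I}(1-x_i)$, $I\subseteq[n]$.*

**Example 1.** Consider the trapezoid with constraints
$$\ell_1=x_1,\qquad \ell_2=2-x_1-x_2,\qquad \ell_3=1-x_2,\qquad \ell_4=x_2.$$
The only new ray is generated by $a=2-x_2=\ell_1+\ell_2=1+\ell_3$.

For $T=\{1,2,3\}$, the entries with non-zero columns are $\ell_i/a$ and $\ell_i\ell_3/a$, for $i=1,2$. For $S=\{1,2,3,4\}$, the six maximal cones of $\mathcal F_S$ join $\ell_1$ or $\ell_2$ to two consecutive members of the list $\ell_4,1,a,\ell_3$. The entries with non-zero columns are $\ell_i\psi_t$, where $i=1,2$ and
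$$(\psi_1,\psi_2,\psi_3,\psi_4)=\Big(\ell_3,\ \frac{\ell_3\ell_4}{a},\ \frac{\ell_3\ell_4}{a^2},\ \frac{\ell_4}{a^2}\Big).$$
Since $\psi_1+\psi_2=2\ell_3/a$ and $\psi_3+\psi_4=\ell_4/a$, equation (5) reads
$$(1;x)=\frac{\psi_1+\psi_2}2\big[\ell_1\,(1;2;0)+\ell_2\,(1;0;0)\big]+(\psi_3+\psi_4)\big[\ell_1\,(1;1;1)+\ell_2\,(1;0;1)\big].$$
The affine relation between $T$ and $S$ follows from
$$\frac{\ell_3}a=\frac{\psi_1+\psi_2}2,\qquad \frac1a=\frac{\psi_1+\psi_2}2+\psi_3+\psi_4.$$

Our relaxations evaluate coordinates only at interior points. The coordinates also extend to every non-degenerate boundary point.

**Proposition 2.** *Let $\bar x\in P_S$, and suppose that the constraints in $S$ that are active at $\bar x$ are linearly independent. After common factors are cancelled, every factor in the denominator of an entry of $\mu^S$ is positive at $\bar x$.*

*Proof.* Let $J$ index the active constraints. We show by induction on $T\subseteq S$ that a member of $\mathcal A_T$ vanishing at $\bar x$ is one of the $\ell_j$, $j\in J$. By the induction hypothesis, this holds for the members of $\mathcal B_T$.

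Let $g\in\mathcal A_T$ vanish at $\bar x$. By Lemma 1, $\mathbb R_+g=\bigcap_t\operatorname{cone}(B_t)$ with $B_t\subseteq\mathcal B_T$. Every member of $B_t$ is non-negative at $\bar x$, so $g\in\operatorname{cone}(B_t')$, where $B'_t\subseteq\{\ell_j: j\in J\}$ consists of the members that vanish there. By independence, $\mathbb R_+g=\operatorname{cone}(\bigcap_tB'_t)$. Thus $g=\ell_j$ for some $j\in J$.

Consequently $\mu^S_b=h\prod_{j\in J}\ell_j^{1-\gamma_j}$, where each $\gamma_j\ge0$ and $h$ is a ratio of products of affine functions that are positive at $\bar x$. On the interior of $P_S$ we have $0<\mu^S_b\le u_S/w_b$, so $\mu^S_b$ is bounded near $\bar x$. The active constraints can be sent to zero one at a time. Therefore every $\gamma_j\le1$. ∎

**Proposition 3.** *Let $k=|S|\ge1$ and $\varrho=\min(n,k)$. Then $\mu^S$ has at most $2^{k^2(2\varrho^2)^{k-1}}$ entries.*

**Remark 2.** The exponent $k-1$ is the depth of the recursion, so the count falls if fewer levels must be nested. Fix cardinalities $1=k_0<k_1<\dots<k_h=k$, and restrict $T$ in Step 1 to sets of these sizes. The proofs of Theorems 1 and 2 apply unchanged to such sets, and the bound becomes $2^{k^2(2\varrho^2)^h}$.

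If the levels double, then $h=\lceil\log_2k\rceil$, and the bound is $2^{\mathrm{poly}(k)}$ in each fixed dimension. If $h=1$, there are at most $(k+1)^{n^2}$ rays, and each denominator uses at most $n+1$ of them. The number of coordinates is then polynomial in each fixed dimension.

## 5 The degree of nested coordinates

We first show that Theorem 1 is nearly optimal among all rational constructions.

**Definition 2.** A *rational coordinate system* on a full-dimensional polytope is a finite list of points $v_i$ of the polytope, possibly repeated, together with non-zero rational functions $\lambda_i$. The functions must be non-negative at the interior points where they are defined, and must satisfy $(1;x)=\sum_i\lambda_i(x)(1;v_i)$. A system $(v',\lambda')$ on a smaller polytope *refines* $(v,\lambda)$ if there is a constant matrix $D\ge0$ with
$$\lambda=D\lambda'\qquad\text{and}\qquad(1;v'_j)=\sum_iD_{ij}(1;v_i)\ \text{ for all } j.$$

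This is (1) with the rays scaled to $x_0=1$. For a non-constant affine function $g$ and a non-zero rational function $h$, let $\operatorname{ord}_g h$ be the exponent of $g$ in the factorization of $h$.

**Theorem 3.** *Let $n\ge2$ and $k\ge2n+1$. There is a polytope $P\subseteq\mathbb R^n$ with $k-1$ facets that has the following property. For every rational coordinate system on $P$, one can add a constraint so that every refining system on the resulting polytope has a coordinate whose reduced numerator has degree at least $k-1$. The point attached to this coordinate is not a vertex.*

*Proof.* Start from $[0,1]^n$ and truncate $k-1-2n$ vertices in succession, never truncating $u=0$ or $w=(1,\dots,1)$. In the resulting polytope $P$, no facet contains both $u$ and $w$.

Let $(v,\lambda)$ be a system on $P$. The convex hull of its points contains a dense subset of $P$, so every vertex is among them. Say $v_1=w$. Choose an affine function $\ell$ that is negative at $u$, is positive at all other vertices, and satisfies $\operatorname{ord}_\ell\lambda_1=0$. The last condition excludes only finitely many hyperplanes. The polytope $P'=P\cap\{\ell\ge0\}$ has $k$ facets. Let $(v',\lambda')$ be a refining system on $P'$.

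Suppose that $g\ge0$ defines a facet of $P'$. Then
$$g(v'_j)>0\quad\Longrightarrow\quad\operatorname{ord}_g\lambda'_j\ge1. \tag{8}$$
Indeed, $g=\sum_ig(v'_i)\lambda'_i$ gives $0\le\lambda'_j\le g/g(v_j')$ in the interior. The reduced numerator of $\lambda_j'$ must therefore vanish on the facet.

Since $\lambda_1=\sum_jD_{1j}\lambda_j'$, some $j$ has $D_{1j}>0$ and $\operatorname{ord}_\ell\lambda'_j\le0$. By (8), $\ell(v'_j)=0$.

Now let $g\ge0$ define any facet of $P$. If this facet contains $u$, then $g(v'_j)\ge D_{1j}\,g(w)>0$. If it does not, then $\ell$ is positive on the whole facet, so again $g(v'_j)>0$. Thus $v'_j$ lies in the relative interior of the new facet. By (8), all $k-1$ old constraints divide the reduced numerator of $\lambda'_j$. ∎

The theorem applies to any rule that fixes the coordinates for $k-1$ constraints without knowing the next one. This includes DD and, by Remark 1, Algorithm 1. It also shows that non-extreme points are unavoidable. Hence neither Wachspress coordinates nor fully pruned DD coordinates [14, Remark 2] are nested in general.

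We next show that exponential degree actually occurs for DD. For a pointed cone, the algorithm of [14] processes a constraint $\ell\ge0$ as follows. Put $\beta_i=\ell(r_i)$, let $N^+$ and $N^-$ index the positive and negative $\beta_i$, and set $N_{\rm tot}=\sum_{i\in N^+}\beta_i\mu_i$. Columns with $\beta_i=0$ keep their coordinates, and columns in $N^-$ are dropped. The remaining columns and coordinates are
$$\Big(r_i,\ \frac{\mu_i\,\ell}{N_{\rm tot}}\Big)_{i\in N^+},\qquad\Big(\beta_ir_j-\beta_jr_i,\ \frac{\mu_i\mu_j}{N_{\rm tot}}\Big)_{i\in N^+,\ j\in N^-}. \tag{9}$$
Let $F_0=0$, $F_1=1$ and $F_t=F_{t-1}+F_{t-2}$.

**Theorem 4.** *For every $k\ge5$ there is a polygon with $k$ edges, and an order of its $k$ constraints, for which the algorithm of [14] returns at least $2^{F_{k-5}}$ coordinates. One of them has a reduced numerator of degree at least $F_{k-4}$.*

*Proof.* First process the lower and upper bounds of $[0,1]^2$. This gives the four vertices and their product factors [14, Proposition 3]. All later columns have a positive first entry, and we identify them with points.

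We make $k-4$ further cuts. Cut $t$ removes the right endpoint of the current bottom edge if $t$ is odd, and the left endpoint if $t$ is even. All other vertices satisfy it strictly. Let $e_t$ be the edge it creates, and let $X_t$ be the set of columns located in $\operatorname{ri}e_t$ just after the cut. Let $o_t$ be the largest value of $\operatorname{ord}_{x_2}$ among their coordinates at that time.

At each cut, $N_{\rm tot}\ge\sum_i\beta_i\mu_i=\ell$ on the interior of the polygon, and $\ell$ is positive on a segment of the bottom edge. Hence $\operatorname{ord}_{x_2}N_{\rm tot}\le0$. By (9), the order of a retained coordinate never decreases. The order of a new coordinate is at least the sum of the orders of its two parents.

At the first cut, the pair $(0,1),(1,0)$ creates a column of $X_1$. The coordinate of $(0,1)$ is $(1-x_1)x_2$, so $o_1\ge1$. At the second cut, $(0,0)$ is paired both with this column and with $(1,1)$. Thus $|X_2|\ge2$ and $o_2\ge1$.

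For $t\ge3$, the vertex to be removed is the lower endpoint of $e_{t-2}$, an edge left intact by cut $t-1$. Choose cut $t$ to cross $e_{t-2}$ so close to its other endpoint that all columns of $X_{t-2}$ fall in $N^-$. All columns of $X_{t-1}$ fall in $N^+$. The open segment between relative interior points of two distinct edges lies in the interior of the polygon. So each pair in $X_{t-1}\times X_{t-2}$ creates a column of $X_t$, and
$$o_t\ge o_{t-1}+o_{t-2},\qquad |X_t|\ge|X_{t-1}|\,|X_{t-2}|.$$
It follows that $o_t\ge F_t$ and $|X_t|\ge2^{F_{t-1}}$. Each cut adds one edge, so taking $t=k-4$ proves the result. ∎

The advantage of Theorem 1 begins after a logarithmic number of nonlinear steps. While $3^i<2k-1$, the bound $(3^i+1)/2$ of [14] is smaller than $k$.

## 6 An order-free relaxation hierarchy

We begin with certificates. Theorem 4 of [14] certifies bounds for DBP using a multiplier $z(x)$ that is a sum of products of constraints. The multiplier can in fact be chosen to factor completely.

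**Corollary 1.** *Every polytope $P$ has barycentric coordinates $\lambda_v=p_v/z$, indexed by its vertices, such that:*

- *$z$ is a product of affine functions that are positive on the interior of $P$;*
- *each $p_v$ is a non-negative combination of products of constraints.*

*If $P$ is simple, the factors of $z$ can be taken positive on all of $P$. Whenever $x^\top Qy\ge\delta$ on $P\times P^y$, the polynomial $z(x)(x^\top Qy-\delta)$ is a non-negative combination of products of constraints of $P$, each multiplied by at most one constraint of $P^y$.*

*Proof.* Let $S$ index an irredundant description of $P$. Write each column of $R^S$ as a non-negative combination of the vectors $(1;v)$, and collect terms in (5). This gives coordinates $\lambda_v\in\operatorname{cone}(\mu^S)$. Let $z$ be the product of the reduced denominators of the entries of $\mu^S$. The two listed properties follow from Theorem 1(a), and the claim for simple polytopes follows from Proposition 2. Finally,
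$$z(x)(x^\top Qy-\delta)=\sum_vp_v(x)\,(v^\top Qy-\delta).$$
By Farkas' lemma, each $v^\top Qy-\delta$ is a non-negative combination of $1$ and the constraints of $P^y$. ∎

The Wachspress denominator need not factor in this way. For a regular pentagon it defines a circle.

**Hierarchy:** Let $\hat C=\{(\tau;w)\mid\tau\ge0,\ w\in\tau C\}$. For $r=(r_0;\bar r)$ with $r_0>0$ and $u=(\tau;w)\in\hat C$ with $\tau>0$, put
$$\Phi(r,u)=r_0\,\tau\,f(\bar r/r_0,\ w/\tau),$$
and set $\Phi=0$ when $r=0$ or $u=0$. As a perspective of $f$ in both arguments, $\Phi$ is positively homogeneous in each, superadditive in $r$, and subadditive in $u$.

For $1\le k\le m$, let $\mathcal V_k$ be the finite-dimensional space spanned by the entries of all $\mu^S$ with $|S|=k$. The variables of the relaxation are a scalar $\zeta$ and a linear map $U:\mathcal V_k\to\mathbb R^{1+n_y}$. The vector $U(h)$ is the linearization of $h(x)(1;y)$, and we write it as $(U_0(h);U_y(h))$. The relaxation is the convex program

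$$
(\mathrm H^k)\qquad
\begin{aligned}
\inf\quad&\zeta\\
\text{s.t.}\quad&U_0(1)=1,\\
&U(\mu^S_b)\in\hat C&&\text{for all }|S|=k\text{ and all }b,\\
&\zeta\ge\sum_b\Phi\big(r^S_b,\,U(\mu^S_b)\big)&&\text{for all }|S|=k\text{ with }P_S\text{ bounded}.
\end{aligned}
$$

When $P_S$ is bounded, every non-zero member of $K_S$ has $r_0>0$, so the last constraint is well defined. There are $\binom mk$ blocks of constraints. By Proposition 3, the number of functions in a block is bounded in terms of $k$ alone.

**Theorem 5.** *The values of the relaxations satisfy*
$$\mathrm{opt}_{\mathrm H^1}\le\dots\le\mathrm{opt}_{\mathrm H^m}=\mathrm{opt}_{\mathrm D}.$$
*Every feasible solution of $(\mathrm H^k)$ satisfies the RLT constraints $U(\ell^T)\in\hat C$ for all $|T|\le k$. It also satisfies $\zeta\ge\min_{P_T\times C}f$ whenever $|T|\le k$ and $P_T$ is bounded.*

*Proof.* Let $x$ be an interior point of $P$ and let $y\in C$. Put $U(h)=h(x)(1;y)$ and $\zeta=f(x,y)$. The first two constraints hold because the coordinates are positive at $x$. The third follows from (5) and superadditivity. By continuity of $f$, we obtain $\mathrm{opt}_{\mathrm H^k}\le\mathrm{opt}_{\mathrm D}$.

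Now let $(\zeta,U)$ be feasible at level $k$. Given $T$ with $|T|\le k$, choose $S\supseteq T$ with $|S|=k$. By Theorem 1(b), $U(\ell^T)$ and all $U(\mu^T_b)$ are defined and lie in $\hat C$.

Suppose that $P_T$ is bounded. Then $P_S$ is bounded too, and Theorem 2 gives $R^S=R^TD$ and $\mu^T=D\mu^S$ with $D=D^{T,S}\ge0$. Therefore
$$\zeta\ \ge\ \sum_c\Phi\big(r_c^S,U(\mu^S_c)\big)\ \ge\ \sum_{b,c}D_{bc}\,\Phi\big(r^T_b,U(\mu^S_c)\big)\ \ge\ \sum_b\Phi\big(r^T_b,U(\mu^T_b)\big). \tag{10}$$
The second inequality uses superadditivity in the first argument, and the third uses subadditivity in the second. Taking $|T|=k-1$ shows that the restriction of $U$ to $\mathcal V_{k-1}$ is feasible at level $k-1$ with the same $\zeta$. This proves monotonicity.

By (6) with $a=1$, the non-negative weights $(r^T_b)_0\,U_0(\mu^T_b)$ sum to $U_0(1)=1$. So the last expression in (10) is a convex combination of values of $f$ on $P_T\times C$. This proves the bound on $\zeta$. Taking $T=[m]$ gives exactness at level $m$. ∎

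Level $k$ of the DP hierarchy in [14, Theorem 1] has value $\min_{P_T\times C}f$, where $T$ indexes the first $k$ constraints. Thus $(\mathrm H^k)$ is at least as tight as that level for every constraint order. RLT products with repeated factors are included by listing constraints several times. We do not claim a level-by-level comparison with the full algebraic hierarchy of [14], which may use products of much higher degree.

**Remark 3.** For DBP, (5) shows that the right-hand side of the last constraint of $(\mathrm H^k)$ equals $\sum_iQ_{i,:}\,U_y(x_i)$, whichever $S$ is used. Since $x_i\in\mathcal V_1$, this expression can serve as the objective at every level $k\ge1$, even when no $P_S$ is bounded. The relaxations are then linear programs.

## 7 Conclusions

The affine relation between barycentric coordinates requires neither exponential degree nor an order of the constraints. For $n\ge2$ and $k\ge2n+1$, the least worst-case degree of a nested construction that does not know future constraints is $k-1$ or $k$. Degree $k$ is achieved by coordinates that are nested over all subsets at once, multiply with non-negative coefficients, and use only division by affine functions. On the hypercube they reduce to the RLT product factors.

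We leave two questions open. The first is to close the gap between $k-1$ and $k$. The second matters more for computation: can coordinates be nested at every level while having polynomial degree and singly exponential size? Remark 2 achieves this in fixed dimension when the levels double.

## Appendix

### A.1 Proof of Lemma 1

A *triangulation* of $\mathcal B$ is a simplicial fan with union $\operatorname{cone}(\mathcal B)$ whose rays are generated by members of $\mathcal B$. We use two standard facts.

- Every linearly independent $B\subseteq\mathcal B$ generates a cone of some triangulation, for example a placing triangulation that starts with $B$ [7, Section 4.3].
- Every fan of pointed cones has a simplicial refinement with the same rays, obtained by pulling each ray in turn [7, Section 4.3; 5, Section 11.1].

Choose one cone from each triangulation and intersect the chosen cones. These intersections form a fan, the chamber complex, which refines every triangulation. By the first fact and Carathéodory's theorem, every $\operatorname{cone}(B)$ with $B\subseteq\mathcal B$ is a union of its cones. The second fact gives a simplicial fan that resolves $\mathcal B$ and has the same rays as the chamber complex.

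Each ray is an intersection of cones generated by independent subsets of $\mathcal B$. Extend each such subset to a basis within $\mathcal B$. In the span of $\mathcal B$, its cone is then described by equations and inequalities whose hyperplanes are each spanned by $\varrho$ members of $\mathcal B$. Hence the line through a ray is the intersection of $\varrho$ such hyperplanes. There are at most $|\mathcal B|^{\varrho}$ hyperplanes, and each line contains at most one ray because $\operatorname{cone}(\mathcal B)$ is pointed. This gives the bound $|\mathcal B|^{\varrho^2}$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal B=\{1\}\cup\{x_i,\,1-x_i: i\in[n]\}$. Let $\mathcal G$ be the fan with maximal cones $\operatorname{cone}(1,g_1,\dots,g_n)$, where $g_i\in\{x_i,1-x_i\}$. It divides $\operatorname{cone}(\mathcal B)$ according to the signs of the linear coefficients. Since
$$\operatorname{cone}(x_i,1-x_i)=\operatorname{cone}(1,x_i)\cup\operatorname{cone}(1,1-x_i),$$
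the fan $\mathcal G$ resolves $\mathcal B$. Any intersection of cones generated by subsets of $\mathcal B$ is therefore a union of cones of $\mathcal G$. By Lemma 1 and induction, $\mathcal A_T\subseteq\mathcal B$ for every $T\subseteq S$.

Each maximal cone of $\mathcal G$ is a union of cones of $\mathcal F_S$ and contains only $n+1$ of its rays. Hence $\mathcal F_S=\mathcal G$. The product factors are the functions $\ell^S/(1^n\,g_1\cdots g_n)$, and their denominators belong to $M_{2n}(\mathcal G)$. They sum to $1$, and each $x_i$ is a sum of some of them. By Theorem 1(b) and uniqueness of expansions, they are exactly the entries that have a non-zero column in (6). ∎

### A.3 Proof of Proposition 3

We prove the bound of Remark 2. Proposition 3 is the case $k_t=t+1$, $h=k-1$.

Let $N_t$ be the largest value of $|\mathcal A_T|$ over $T\subseteq S$ with $|T|\in\{k_0,\dots,k_t\}$. Then $N_0=2$. For $t\ge1$ and $|T|=k_t$, the set $\mathcal B_T$ has at most $2^kN_{t-1}$ members and spans a space of dimension at most $\varrho+1$. Lemma 1 gives
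$$\log_2N_t\le\varrho^2\,(k+\log_2N_{t-1}).$$
By induction, $\log_2N_t\le k(2\varrho^2)^t$. A denominator is a product of $k$ members of $\mathcal A_S$, so there are at most $N_h^k\le2^{k^2(2\varrho^2)^h}$ entries. ∎
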